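# A Short Proof of the Pseudo-time POD Error Estimate for Linear Operator Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main error estimate of Wei, Xiong, Zhang and Zhang for pseudo-time Proper Orthogonal Decomposition (POD). The hypotheses are theirs: a compact, positive, self-adjoint operator, noise-free data, and a source in the span of the first $L$ eigenfunctions, where $L$ is at most the number of time steps. The proof uses one polynomial interpolation and the best approximation property of the Galerkin solution. Its constants are no larger than those of the original argument. It also controls the energy norm, and it replaces the sum of the discarded POD eigenvalues by the largest of them. The argument is then extended to Galerkin snapshots and noisy data.

**Keywords:** linear operator equation, proper orthogonal decomposition, pseudo-time evolution, polynomial interpolation

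## 1 Introduction

Elliptic inverse source problems and integral equations of the first kind both lead to an equation $u=\mathcal Rf$ with $\mathcal R$ compact. Iterative solvers apply $\mathcal R$ many times, so a reduced model of this operator is valuable.

POD builds such a model from snapshots of a trajectory [6]. Kunisch and Volkwein [4] analysed it for parabolic problems, with difference quotients among the snapshots. Koc et al. [3] showed that these quotients give optimal bounds at individual time levels. For inverse problems, Zhang and Zhang [8] proposed driving the trajectory by the measurement instead of the unknown source.

A stationary equation has no trajectory to sample. Wei, Xiong, Zhang and Zhang [7] create one by solving $\widetilde u_t+\mathcal A\widetilde u=m$ on $(0,T)$, where $\mathcal A=\mathcal R^{-1}$ and $m$ is the measurement. With the notation and hypotheses recalled in Section 2, their main result [7, Theorem 2.5] is

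$$
\|u-u_{pod}\|_X\le C\Big(\frac{e^{-\mu_1T}}{\mu_1}+\varepsilon_h+\frac{\mu_L}{\sqrt{\mu_1}}\sqrt{\|\mathrm V\|_2\,\rho}\Big)\|f\|_X. \tag{1.1}
$$

Here $\varepsilon_h$ is a spatial discretization error and $\rho$ is the sum of the discarded POD eigenvalues.

The proof in [7] has four stages. Two change-of-basis matrices transfer the mean-square POD error to a second trajectory, driven by $f$. A discrete Sobolev inequality makes this bound pointwise in time. The result is converted into a bound for a Ritz projection. Finally, the error is split into four parts, one of which needs a parabolic energy estimate. We know of no other proof of (1.1).

In this paper we avoid estimating a whole trajectory. Since $u_{pod}$ is a best approximation of $u$, it suffices to find one linear combination of snapshots that is close to $u$. The difference quotients form a geometric progression in each eigenmode, so Lagrange interpolation supplies such a combination.

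The tools are known. The best approximation property is Céa's lemma [1], and the use of the stiffness matrix $\mathrm V$ comes from [4]. Locke and Singler [5] bound the POD error of linear combinations of snapshots. Our Lemma 2.1 is a two-norm version of an inequality used by Hannukainen and Toresen [2, Lemma 3.2 and (36)], who combine it with interpolation in the parameter of a parametric elliptic problem. We interpolate on the spectrum of $\mathcal A$ instead, using the Vandermonde structure that also underlies [8, Lemma 2.2]. Our contribution is the observation that these two steps alone prove (1.1), with no loss in the constants. Both are proved below.

Section 2 recalls the method, proves the estimate and examines its constant. Section 3 treats discretized problems, and Section 4 concludes.

## 2 Linear Operator Equation

Let $X$ be a real or complex Hilbert space, possibly of finite dimension, and let $u=\mathcal Rf$ with $f\in X$.

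**Assumption 2.1.** The operator $\mathcal R$ is compact and self-adjoint. There is an orthonormal basis $\{\phi_k\}$ of $X$ with $\mathcal R\phi_k=\mu_k^{-1}\phi_k$ and $0<\mu_1\le\mu_2\le\cdots$.

Write $\mathcal A=\mathcal R^{-1}$ and $v_k=(v,\phi_k)_X$, so that $u_k=f_k/\mu_k$. On $\mathcal D(\mathcal A^{1/2})$ define

$$
a(v,w)=\sum_k\mu_kv_k\overline{w_k},\qquad \|v\|_{\mathcal A}^2=a(v,v)\ge\mu_1\|v\|_X^2. \tag{2.1}
$$

### 2.1 Pseudo-Time Scheme

The solution of $\widetilde u_t+\mathcal A\widetilde u=m$ with $\widetilde u(0)=0$ is

$$
\widetilde u(t)=\mathcal A^{-1}(I-e^{-t\mathcal A})m. \tag{2.2}
$$

Fix $T>0$ and an integer $M\ge1$. Put $\tau=T/M$, $t_j=j\tau$ and $n=2M+1$. The snapshots $\widetilde y_1,\dots,\widetilde y_n$ are the states $\widetilde u(t_0),\dots,\widetilde u(t_M)$, followed by the difference quotients

$$
d_j=\frac{\widetilde u(t_j)-\widetilde u(t_{j-1})}{\tau},\qquad j=1,\dots,M.
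$$

### 2.2 Construction of the POD Basis Functions

For a coefficient vector $b$, let $Sb=\sum_{j=1}^n b_j\widetilde y_j$. Let $N$ be the rank of $S$; then $N<n$ because $\widetilde y_1=0$. The correlation matrix $S^*S/n$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $\nu_k$. The POD modes $\psi_k=S\nu_k/\sqrt{n\lambda_k}$, $k\le N$, are orthonormal in $X$, and the singular value decomposition of $S$ reads

$$
Sb=\sum_{k=1}^N\sqrt{n\lambda_k}\,\langle b,\nu_k\rangle\,\psi_k. \tag{2.3}
$$

Here $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, and $|\cdot|$ will denote its norm. For a rank $r=N_{pod}\le N$, set

$$
V_{pod}=\operatorname{span}\{\psi_1,\dots,\psi_r\},\qquad 
\rho=\sum_{k>r}\lambda_k,\qquad 
\mathrm V=\big(a(\psi_i,\psi_j)\big)_{i,j=1}^N.
$$

The formula for $\psi_k$ printed in [7] omits the factor $n^{-1/2}$. That convention only enlarges $\|\mathrm V\|_2$, so our upper bounds hold for it too.

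The POD-Galerkin approximation $u_{pod}\in V_{pod}$ is defined by

$$
a(u_{pod},\psi)=(f,\psi)_X\qquad\text{for all }\psi\in V_{pod}. \tag{2.4}
$$

### 2.3 Convergence of the POD Method

We adopt the standing hypotheses of [7, Section 2.3].

**Assumption 2.2.** The source $f\ne0$ lies in $\operatorname{span}\{\phi_1,\dots,\phi_L\}$ with $L\le M$, and $m=u$.

The following lemma does not need this assumption. It holds for any snapshots in $\mathcal D(\mathcal A^{1/2})$.

**Lemma 2.1.** *Let $c\in\mathbb R^M$ and $w=\sum_{j=1}^Mc_jd_j$. Then*

$$
\|u-u_{pod}\|_{\mathcal A}\le\|u-w\|_{\mathcal A}+\sqrt n\,|c|\,\sqrt{\|\mathrm V\|_2\,\lambda_{r+1}}.
$$

*Proof.* We have $w=Sb$, where $b$ is $c$ padded with zeros. By (2.3) and Bessel's inequality,

$$
w=v+\sum_{k=r+1}^N\beta_k\psi_k,\qquad v\in V_{pod},\qquad |\beta|^2\le n\lambda_{r+1}|c|^2.
$$

The definition of $\mathrm V$ gives $\|w-v\|_{\mathcal A}^2\le\|\mathrm V\|_2|\beta|^2$. By (2.4), $u_{pod}$ is the $a$-orthogonal projection of $u$ onto $V_{pod}$. Hence

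$$
\|u-u_{pod}\|_{\mathcal A}\le\|u-v\|_{\mathcal A}\le\|u-w\|_{\mathcal A}+\|w-v\|_{\mathcal A}.\qquad\blacksquare
$$

We now state the main result, with the convention $e^{-\infty}=0$.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold. For each $s\in[0,\infty]$ there is a constant $\gamma_s$, depending only on $s,T,M,\mu_1,\dots,\mu_L$, such that*

$$
\|u-u_{pod}\|_X\le\frac{\|u-u_{pod}\|_{\mathcal A}}{\sqrt{\mu_1}}
\le\frac{e^{-\mu_1s}}{\mu_1}\|f\|_X+\frac{\gamma_s}{\sqrt{\mu_1}}\sqrt{\|\mathrm V\|_2\,\lambda_{r+1}}. \tag{2.5}
$$

*In particular, (1.1) holds for every $\varepsilon_h\ge0$ with $C=\max\{1,\gamma_T/(\mu_L\|f\|_X)\}$.*

*Proof.* Put $x_k=e^{-\mu_k\tau}\in(0,1)$. By (2.2),

$$
d_j=\sum_{k=1}^L\frac{1-x_k}{\mu_k\tau}\,x_k^{\,j-1}\,u_k\phi_k.
$$

Choose a real polynomial $p(x)=\sum_{j=1}^Mc_jx^{j-1}$ such that

$$
\frac{1-x_k}{\mu_k\tau}\,p(x_k)=1-e^{-\mu_ks},\qquad k=1,\dots,L. \tag{2.6}
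$$

It exists by Lagrange interpolation, since there are at most $L\le M$ distinct nodes and equal eigenvalues impose the same condition. Take the solution with least $|c|$, and set $\gamma_s=\sqrt n\,|c|$.

Then $w=\sum_jc_jd_j$ equals $u-e^{-s\mathcal A}u$, so

$$
\|u-w\|_{\mathcal A}^2=\sum_{k=1}^L\frac{e^{-2\mu_ks}}{\mu_k}|f_k|^2\le\frac{e^{-2\mu_1s}}{\mu_1}\|f\|_X^2.
$$

Lemma 2.1 and (2.1) give (2.5). Taking $s=T$ and using $\lambda_{r+1}\le\rho$ gives (1.1). $\blacksquare$

The proof of (1.1) ends here, and nothing below is needed for it. Note that $s=\infty$ removes the exponential term, at the price of using $\gamma_\infty$ in place of $\gamma_T$. Thus the untruncated basis $r=N$ recovers $u$ exactly for every $T>0$.

### 2.4 The Constant in the Error Estimate

The dependence of $C$ is not specified in [7]. We therefore check that Theorem 2.2 loses nothing through its constants.

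**Remark 2.3.** Since $\rho$ is quadratic in $f$, the term $\sqrt\rho\,\|f\|_X$ in (1.1) is quadratic in $f$, whereas the error is linear. The extra factor $\|f\|_X$ is absent from [7, (2.48)] and is inserted in the last line of that proof. This explains the factor $1/\|f\|_X$ in our value of $C$, which can be dropped when $\|f\|_X\ge1$.

A constant independent of $f$ is available for all admissible $f$, because $\gamma_0=0$ and (2.5) with $s=0$ gives (1.1) with $C=e^{\mu_1T}$. That choice says nothing about POD. The meaningful comparison is between the coefficients of the individual terms.

The proof in [7] has coefficient $2$ on the exponential term and $1$ on $\varepsilon_h$, where (2.5) has $1$ and $0$. For the POD term it uses a matrix $\widetilde{\mathrm P}\in\mathbb R^{M\times M}$ with

$$
B\widetilde{\mathrm P}=\operatorname{diag}(\mu_1,\dots,\mu_L)\,B,\qquad B_{kj}=\frac{1-x_k}{\mu_k\tau}\,x_k^{\,j-1}. \tag{2.7}
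$$

In the notation of [7], $B=\mathrm{JU}$. The factor that [7, Theorem 2.2 and Lemma 2.3] produce in place of $\gamma_T$ is at least $\sqrt6\max\{1,T\}\|\widetilde{\mathrm P}\|_F$. It is written there as $C\mu_L$ by means of a norm equivalence whose constant depends on $B$.

Part (i) below shows that $\gamma_T$ is smaller than this factor. Parts (ii) and (iii) determine which dependences can be removed.

**Proposition 2.4.** *Under Assumptions 2.1 and 2.2, the following hold.*

*(i) Every solution of (2.7) satisfies $\gamma_T\le\sqrt3\,T\,\|\widetilde{\mathrm P}\|_F$.*

*(ii) In (2.5) with $s=T$, the number $\gamma_T$ may be replaced by a constant that depends only on $\mathcal A$ and $T$, and not on $L$ or $M$.*

*(iii) The constant in (1.1) cannot be chosen independently of $T$, nor independently of $\mathcal A$, even when $\|f\|_X=1$.*

*Proof.* (i) Let $c=\tau\widetilde{\mathrm P}(1,\dots,1)^\top$. Then

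$$
(Bc)_k=\tau\mu_k\sum_{j=1}^MB_{kj}=1-x_k^M=1-e^{-\mu_kT},
$$

which is (2.6) for $s=T$. Hence $\gamma_T\le\tau\sqrt{nM}\,\|\widetilde{\mathrm P}\|_F\le\sqrt3\,T\,\|\widetilde{\mathrm P}\|_F$.

(ii) Put $t_*=\min\{T,\,2e^{-2\mu_1T}/\mu_1\}$. Only finitely many pairs $L\le M$ have $\tau>t_*$, and for these we take the largest $\gamma_T$.

If $\tau\le t_*$, choose $j$ with $t_*/2\le t_j\le t_*$, and let

$$
w=\frac{d_1+\dots+d_j}{j}=\frac{\widetilde u(t_j)}{t_j}.
$$

Its coefficients satisfy $n|c|^2=n/j\le3T/t_j\le6T/t_*$. For $y>0$ we have $0\le1-(1-e^{-y})/y\le\min\{1,y/2\}\le\sqrt{y/2}$. Taking $y=\mu_kt_j$ gives

$$
\|u-w\|_{\mathcal A}^2\le\frac{t_j}{2}\|f\|_X^2\le\frac{e^{-2\mu_1T}}{\mu_1}\|f\|_X^2.
$$

Lemma 2.1 now gives the estimate with the constant $\sqrt{6T/t_*}$.

(iii) Take $L=M=2$, $r=1$, $\mu_1\ge1$, $\mu_2=2\mu_1$, $T\ge2$ and $f=(\phi_1+\phi_2)/\sqrt2$. A discretization space containing $\phi_1$ and $\phi_2$ is exact for this source, so we may let $\varepsilon_h\to0$. Put $z=\mathcal A^{-1}u$ and $q=e^{-\mu_1T/2}$.

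By (2.2), each of the five snapshots lies within $q\|z\|_X$ of the line spanned by $z$. Among all lines through the origin, $V_{pod}$ minimizes the mean-square distance to the snapshots, and the minimum is $\rho$. Therefore

$$
\sqrt\rho\le q\|z\|_X\le\frac{q}{\mu_1^2},\qquad 
\operatorname{dist}(z,V_{pod})\le\|z-\widetilde u(T)\|_X+\sqrt{5\rho}\le4q\|z\|_X.
$$

The vectors $u$ and $z$ are parallel to $2\phi_1+\phi_2$ and $4\phi_1+\phi_2$, so they form a fixed positive angle. For small $q$ it follows that

$$
\|u-u_{pod}\|_X\ge\operatorname{dist}(u,V_{pod})\ge c_0/\mu_1
$$

with an absolute constant $c_0>0$. Since $\|\mathrm V\|_2\le2\mu_1$, the right side of (1.1) is at most $4Cq/\mu_1$. Thus $C\ge(c_0/4)\,e^{\mu_1T/2}$ whenever $\mu_1T$ is large. $\blacksquare$

## 3 Application of the Error Estimate

### 3.1 Galerkin Snapshots

The snapshots defined in [7, Section 2.2] belong to the exact trajectory, which is why $\varepsilon_h$ is absent from (2.5). This term does appear when the snapshots are computed in a finite-dimensional space $V_h\subset\mathcal D(\mathcal A^{1/2})$.

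Let $P_h$ be the $X$-orthogonal projection onto $V_h$. Define $\mathcal A_h$ on $V_h$ by $(\mathcal A_hv,\psi)_X=a(v,\psi)$ for all $\psi\in V_h$, and put $u_h=\mathcal A_h^{-1}P_hf$. The trajectory driven by $f$ and its Galerkin approximation are

$$
\hat u(t)=(I-e^{-t\mathcal A})u,\qquad \hat u_h(t)=(I-e^{-t\mathcal A_h})u_h.
$$

We use [7, Assumption 2.2] in the following form.

**Assumption 3.1.** For all $t>0$, $\|\hat u(t)-\hat u_h(t)\|_X\le\varepsilon_h\|f\|_X$.

Letting $t\to\infty$ gives $\|u-u_h\|_X\le\varepsilon_h\|f\|_X$. If the discrete problem itself satisfies Assumption 2.2, we apply Theorem 2.2 with $X=V_h$ and the discrete eigenvalues, and then add $\varepsilon_h\|f\|_X$. The next result keeps the hypothesis on the continuous source and also allows noise.

**Corollary 3.1.** *Let Assumptions 2.1 and 3.1 hold, and let $f$ be as in Assumption 2.2. Let $m\in X$ with $P_hm\ne0$, and build the POD basis from $\widetilde u_h(t)=\mathcal A_h^{-1}(I-e^{-t\mathcal A_h})P_hm$. Put $\eta=2\varepsilon_h\|f\|_X+\|m-u\|_X$. Then, with $\gamma_s$ as in Theorem 2.2,*

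$$
\|u-u_{pod}\|_X\le\Big(\frac{e^{-\mu_1s}}{\mu_1}+\varepsilon_h\Big)\|f\|_X+\frac{2\gamma_s}{\mu_1\tau}\,\eta+\frac{\gamma_s}{\sqrt{\mu_1}}\sqrt{\|\mathrm V\|_2\,\lambda_{r+1}}.
$$

*For $m=u$ and $s=T$, this gives (1.1) with $C$ independent of $V_h$ and $r$.*

*Proof.* The function

$$
g(t)=\mathcal A_h\widetilde u_h(t)-\hat u(t)=(I-e^{-t\mathcal A_h})P_h(m-u_h)+\hat u_h(t)-\hat u(t)
$$

satisfies $\|g(t)\|_X\le\eta$. Take $c$ and $w=u-e^{-s\mathcal A}u$ from the proof of Theorem 2.2. Let $w_h$ be the combination of the difference quotients of $\widetilde u_h$ with the same coefficients $c$.

The exact noise-free trajectory satisfies $\mathcal A\widetilde u=\hat u$, so

$$
f-\mathcal A_hw_h=e^{-s\mathcal A}f-\sum_{j=1}^Mc_j\,\frac{g(t_j)-g(t_{j-1})}{\tau}.
$$

Since $\sum_j|c_j|\le\gamma_s$, the norm of this residual is at most $e^{-\mu_1s}\|f\|_X+2\gamma_s\eta/\tau$. From $\|u_h-w_h\|_{\mathcal A}^2=(f-\mathcal A_hw_h,u_h-w_h)_X$ and (2.1), we obtain

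$$
\|u_h-w_h\|_{\mathcal A}\le\mu_1^{-1/2}\|f-\mathcal A_hw_h\|_X.
$$

As $V_{pod}\subset V_h$, the function $u_{pod}$ is also the $a$-orthogonal projection of $u_h$ onto $V_{pod}$. Apply Lemma 2.1 to $u_h$ and $w_h$, use (2.1), and add $\|u-u_h\|_X$. $\blacksquare$

### 3.2 Elliptic Problems and Fredholm Integral Equations

For the elliptic problem in [7, Section 3.1], $X=L^2(\Omega)$ with $\Omega\subset\mathbb R^d$. Suppose that Assumption 2.2 holds, together with the bounds used there: $\mu_1\ge C_1$, $\mu_L\le C_2L^{2/d}$ and $\varepsilon_h=O(h^2)$. Substitution in (1.1) recovers [7, Theorem 3.3]:

$$
\|u-u_{pod}\|_{L^2}\le C\Big(e^{-C_1T}+h^2+L^{2/d}\sqrt{\|\mathrm V\|_2\,\rho}\Big)\|f\|_{L^2}.
$$

For the integral equation in [7, Section 3.2], quadrature gives a system $\mathcal K_hf_h=u_h$, with $\mathcal K_h$ assumed symmetric positive definite. If this system satisfies Assumption 2.2, then Theorem 2.2 with $\mathcal R=\mathcal K_h$ bounds $u_h-u_{pod}$ in the Euclidean norm. The quadrature error is added by the triangle inequality.

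## 4 Conclusion and Extensions

Under the hypotheses of [7], the pseudo-time POD estimate follows from one interpolation problem and Galerkin best approximation. The argument covers repeated eigenvalues and $L<M$ without separate cases, and its constants are no larger than the original ones.

Two limitations remain. The source is assumed to contain finitely many eigenmodes, and Proposition 2.4 shows that the constant can be exponentially large on a coarse time grid. A natural next step is to find sharp bounds for $\gamma_s$ and to choose nonuniform time grids that make it small.

## References

[1] J. Céa, Approximation variationnelle des problèmes aux limites, *Ann. Inst. Fourier* 14 (1964), 345–444.

[2] A. Hannukainen and V. Toresen, A priori error analysis for one-parameter Lagrange and POD reduced order methods, arXiv:2609.34865, 2026.

[3] B. Koc, S. Rubino, M. Schneier, J. R. Singler and T. Iliescu, On optimal pointwise in time error bounds and difference quotients for the proper orthogonal decomposition, arXiv:2010.03750, 2020.

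[4] K. Kunisch and S. Volkwein, Galerkin proper orthogonal decomposition methods for parabolic problems, *Numer. Math.* 90 (2001), 117–148.

[5] S. K. Locke and J. R. Singler, New proper orthogonal decomposition approximation theory for PDE solution data, arXiv:1910.08174, 2019.

[6] L. Sirovich, Turbulence and the dynamics of coherent structures. I. Coherent structures, *Quart. Appl. Math.* 45 (1987), 561–571.

[7] Z. Wei, T. Xiong, W. Zhang and Z. Zhang, A pseudo-time data-driven framework for model reduction of linear operator equations, arXiv:2607.28972, 2026.

[8] W. Zhang and Z. Zhang, A novel model reduction method to solve inverse problems of parabolic type, arXiv:2406.02119, 2024.
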